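# A Short Proof of the Closedness Criterion for Simple Second Order Conic Mixed Integer Sets

Claude

*Autonomous unpublished manuscript*

## Summary

Morán and Dey [1, 3, 4] characterized when the mixed integer points satisfying one Lorentz cone constraint with rational data have a closed convex hull. They also showed that this can be decided in polynomial time. We give a short, self-contained proof of both results. The characterization on the poster [1] needs a correction, which we state and justify. For intersections of pure integer sets of this kind, the same lemmas give a sufficient condition for closedness, while deciding closedness exactly is coNP-hard.

The argument outlined in [1] rests on general closedness theorems for strictly convex sets and for cones, whose pure integer forms are in [2]. As I recall them, the full proofs use the structure of maximal lattice-free convex sets, and they treat strictly convex sections and translated cones separately. Here one observation replaces these ingredients: *from any feasible point other than the apex, every recession ray stays in the hull.* Its only Diophantine input is Dirichlet's approximation theorem.

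The contribution is the proof, not the criterion. I did not have the full texts of [2–4] at hand, so comparisons with their proofs rest on [1] and on memory.

## Notation and Definitions

### The mixed integer set

Fix $A\in\mathbb Q^{m\times n_1}$, $B\in\mathbb Q^{m\times n_2}$ and $b\in\mathbb Q^m$. Using the Euclidean norm, write the Lorentz cone as
$$\mathbf L=\mathbf L^m=\{u\in\mathbb R^m : \|u\|\le\sqrt2\,u_m\}.$$
Put $T(x,y)=Ax+By-b$ and
$$\mathcal P=\{(x,y)\in\mathbb Z^{n_1}\times\mathbb R^{n_2} : T(x,y)\in\mathbf L\}.$$
We use the following notation.

- $\langle B\rangle$ is the column space of $B$, and $G=A\mathbb Z^{n_1}+\langle B\rangle$ is the mixed integer lattice.
- $W=\operatorname{span}G$, $\;d=\dim W$, and $V=W-b$ is the range of $T$.
- $S=T(\mathcal P)=\mathbf L\cap(G-b)$ and $C=\mathbf L\cap W$.
- $\operatorname{rec}H=\{r:H+r\subseteq H\}$ is the recession cone of a convex set $H$.

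**Definition.** The cone $C$ is a *lattice cone* if each of its extreme rays contains a nonzero point of $G$.

### Three elementary facts

**(F1)** *If $u,v\in\mathbf L$ are linearly independent, then $u+v\in\operatorname{int}\mathbf L$.* Indeed, $\|u+v\|<\|u\|+\|v\|\le\sqrt2(u_m+v_m)$.

**(F2)** *Every rational vector of $W$ has a positive integer multiple in $G$.* Write it as a rational combination of the columns of $[A\ B]$ and clear denominators.

**(F3)** *$G$ is closed.* Let $\Pi$ be the orthogonal projection onto $\langle B\rangle^\perp$, which is a rational matrix. Then $G=\Pi^{-1}(\Pi A\mathbb Z^{n_1})$, and $\Pi A\mathbb Z^{n_1}\subseteq\frac1N\mathbb Z^m$ for some $N$.

### Textbook results

Besides Carathéodory's theorem, the characterization uses the following.

- **Dirichlet's theorem.** Given finitely many reals $\alpha_j$ and $\delta>0$, there is a positive integer $t$ such that every $t\alpha_j$ is within $\delta$ of an integer. One can require $t\ge k$: apply this with $\delta/k$ and multiply by $k$.
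- A nonempty convex set has a relative interior point. The midpoint of such a point and any point of the closure lies in the set [7, §6].
- A subset of a nonzero pointed closed convex cone generates that cone if and only if it contains a nonzero point of every extreme ray [7, §18].

## Preliminary Results

### Passing to the image

**Lemma 1.** *We have $\operatorname{conv}\mathcal P=T^{-1}(\operatorname{conv}S)$. This set is closed if and only if $\operatorname{conv}S$ is closed. The same holds with any set in place of $\mathbf L$.*

*Proof.* The kernel of $[A\ B]$ has a basis of integer vectors, and $\mathcal P$ is invariant under adding or subtracting each of them. So $\operatorname{conv}\mathcal P$ is invariant under translation by the whole kernel. Since $T(\operatorname{conv}\mathcal P)=\operatorname{conv}S$, the formula follows. The equivalence holds because $T$ is continuous and has an affine right inverse on $V$. ∎

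### Limits of convex combinations

**Lemma 2.** *Let $H\subseteq\mathbb R^m$ be closed and convex, and suppose $\|u\|\le\ell(u)$ on $H$ for some linear function $\ell$. Let $X\subseteq H$ be closed. If $X+\operatorname{rec}H\subseteq\operatorname{conv}X$, then $\operatorname{conv}X$ is closed.*

*Proof.* Let $z_k\in\operatorname{conv}X$ converge to $z$. By Carathéodory's theorem, $z_k=\sum_{i=0}^m\lambda_{ik}x_{ik}$ is a convex combination of points $x_{ik}\in X$. Since $\|\lambda_{ik}x_{ik}\|\le\ell(z_k)$, we may pass to a subsequence along which $\lambda_{ik}\to\lambda_i$ and $\lambda_{ik}x_{ik}\to v_i$ for every $i$.

If $\lambda_i>0$, then $x_i:=v_i/\lambda_i=\lim_k x_{ik}\in X$. If $\lambda_i=0$, then $v_i\in\operatorname{rec}H$, because
$$h+v_i=\lim_k\big((1-\lambda_{ik})h+\lambda_{ik}x_{ik}\big)\in H\qquad\text{for all }h\in H.$$
Thus $r=\sum_{\lambda_i=0}v_i$ lies in $\operatorname{rec}H$, and $z=\sum_{\lambda_i>0}\lambda_i(x_i+r)\in\operatorname{conv}X$. ∎

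### Lattice points around a ray

**Lemma 3.** *Let $\Gamma\subseteq\mathbb R^m$ be an additive group, $r\in\operatorname{span}\Gamma$, and $s\in K\subseteq\mathbb R^m$. Suppose there is $\varepsilon>0$ such that $s+tr+e\in K$ for all $t\ge1$ and all $e\in\operatorname{span}\Gamma$ with $\|e\|<\varepsilon$. Then $s+r\in\operatorname{conv}\big(K\cap(s+\Gamma)\big)$.*

*Proof.* Consider the set of small approximation errors
$$E=\{e:\ \|e\|<\varepsilon,\ \ tr+e\in\Gamma\text{ for some }t\ge1\}\subseteq\operatorname{span}\Gamma .$$
Write $r$ as a real combination of elements of $\Gamma$ and apply Dirichlet's theorem to the coefficients. This gives $t_k\to\infty$ and $e_k\to0$ with $t_kr+e_k\in\Gamma$. In particular, $E\neq\emptyset$.

If $e\in E$ and $tr+e\in\Gamma$, then $(t_k-t)r+(e_k-e)\in\Gamma$. Hence $e_k-e\in E$ for large $k$, and so $-E\subseteq\overline E$. Take $w$ in the relative interior of $\operatorname{conv}E$. Then $-w$ lies in the closure of $\operatorname{conv}E$, so the midpoint $0$ lies in $\operatorname{conv}E$.

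Write $0=\sum_j\mu_jf_j$ as a convex combination of points $f_j\in E$, and choose $\tau_j\ge1$ with $\tau_jr+f_j\in\Gamma$. The points $s+\tau_jr+f_j$ lie in $K\cap(s+\Gamma)$. Their combination with weights $\mu_j$ is $s+\tau r$ for some $\tau\ge1$. The point $s$ also lies in $K\cap(s+\Gamma)$, and $s+r$ is on the segment from $s$ to $s+\tau r$. ∎

**Remark (sources).** Lemma 1 is the reduction stated in [1]. Lemma 2 is a standard compactness argument, and the idea of testing closedness along rays from feasible points goes back to [2]. I recall a statement close to Lemma 3 there, proved with lattice-free sets. Cancelling approximation errors by a convex combination is a device from work on Chvátal–Gomory closures [6]. Braun and Pokutta [5, proof of Lemma 3] obtain it from the Kronecker–Weyl theorem. Above, the inclusion $-E\subseteq\overline E$ takes the place of that theorem.

## Main Results

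### 1. The closedness criterion

**Theorem 1.** *The set $\operatorname{conv}\mathcal P$ is closed exactly in the following cases:*

1. $b\notin G$;
2. *$b\in G$ and $\dim C\le1$;*
3. *$b\in G$, $\dim C=2$, $B=0$, and $C$ is a lattice cone;*
4. *$b\in G$, $\dim C\ge2$, and $\operatorname{rank}B\ge d-1$.*

In cases 2–4 we have $V=W$, so $C=\mathbf L\cap V$ and $d=\dim V$, as in [1].

**Remark (two corrections to the poster).** The poster distinguishes cases by whether $0\in\mathbf L\cap V$, that is, by whether $b\in W$. The correct test is whether $b\in G$, and Example 1 shows that the printed version is false. I recall that the later papers [3, 4] use the correct test, and I claim no priority for it. Also, the poster's "$n_2=0$" must be read as "$B=0$", since a continuous variable with a zero column does not affect closedness.

### 2. Deciding closedness

**Theorem 2.** *Whether $\operatorname{conv}\mathcal P$ is closed can be decided in time polynomial in the encoding size of $(A,B,b)$.*

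### 3. Intersections of pure integer sets

For $i=1,\dots,q$, let $\mathcal P_i=\{x\in\mathbb Z^n:A_ix-b_i\in\mathbf L^{m_i}\}$, with $A_i$ and $b_i$ rational.

**Theorem 3.**

*(a) If every $\operatorname{conv}\mathcal P_i$ is closed, then so is $\operatorname{conv}\bigcap_i\mathcal P_i$. This sufficient condition can be tested in time polynomial in the total input size.*

*(b) When $q$ is part of the input, deciding whether $\operatorname{conv}\bigcap_i\mathcal P_i$ is closed is coNP-hard.*

The third theorem of [1] is worded as an exact polynomial time test. By (b), that wording would imply P = NP. The abstract of [4] claims only sufficient conditions, as in (a).

## Proofs

### 1. The closedness criterion

By Lemma 1, it suffices to determine when $\operatorname{conv}S$ is closed.

**Case 1: $b\notin G$.** The set $S$ is closed by (F3), and $0\notin S$. We may assume $S\neq\emptyset$. Apply Lemma 2 with $X=S$, $\ell(u)=\sqrt2u_m$ and $H=\mathbf L\cap V$, whose recession cone is $C$. It remains to show that $s+r\in\operatorname{conv}S$ for all $s\in S$ and all nonzero $r\in C$.

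- *Suppose $s$ and $r$ are linearly independent.* By (F1), $s+r+e\in\mathbf L$ for all sufficiently small $e$. Adding $(t-1)r$ gives $s+tr+e\in\mathbf L$ for the same $e$ and all $t\ge1$. Since $s+G=G-b$, Lemma 3 with $\Gamma=G$ and $K=\mathbf L$ gives $s+r\in\operatorname{conv}S$.

- *Otherwise $r$ is a positive multiple of $s$.* Then $s\in W$, so $b=(s+b)-s\in W$. By (F2), $Nb\in G$ for some positive integer $N$, and hence $Ns=N(s+b)-Nb\in G$. The points $s+kNs$, $k=0,1,2,\dots$, therefore lie in $S$. Their convex hull contains $s+r$.

So $\operatorname{conv}S$ is closed. This is condition 1.

**Case 2: $b\in G$.** Now $S=C\cap G$ contains $0$ and is closed under addition. So $\operatorname{conv}S$ is the convex cone generated by $S$. If $\dim C\le1$, this cone is $\{0\}$ or a ray, and it is closed. This is condition 2.

Assume $\dim C\ge2$. By (F1), $W$ meets $\operatorname{int}\mathbf L$, so $\dim C=d$. As $W$ is a rational subspace, the rational points of $C$ are dense in $C$. They lie in $\operatorname{conv}S$ by (F2). Therefore
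$$\operatorname{conv}S\text{ is closed}\iff\operatorname{conv}S=C\iff C\text{ is a lattice cone}.\tag{$*$}$$

- **Case 2a: $\operatorname{rank}B\ge d-1$.** Here $W=\langle B\rangle+\mathbb Ra$ for some $a\in G$. Consider a vector $w+\alpha a$ with $w\in\langle B\rangle$. If $\alpha=0$, it lies in $G$. Otherwise it lies in $G$ after division by $|\alpha|$. So $C$ is a lattice cone. This is condition 4.

- **Case 2b: $\operatorname{rank}B\le d-2$ and $d=2$.** Then $B=0$, and $(*)$ gives condition 3.

- **Case 2c: $\operatorname{rank}B\le d-2$ and $d\ge3$.** The affine space $D=\{u\in W:u_m=1\}$ spans $W$ and meets $\operatorname{int}\mathbf L$. So the base $C\cap D=\{u\in D:\|u\|\le\sqrt2\}$ of $C$ is a Euclidean ball of positive radius in $D$. Its boundary is a sphere $\Sigma$ of dimension $d-2\ge1$, and every point of $\Sigma$ spans an extreme ray of $C$.

  A vector with a nonzero multiple in $G$ lies in one of the countably many subspaces $\langle B\rangle+\mathbb R Az$, $z\in\mathbb Z^{n_1}$. Each has dimension less than $d$. It therefore meets $D$ in a proper affine subspace, possibly empty, and meets $\Sigma$ in a set of surface measure zero. These sets cannot cover $\Sigma$. So $C$ is not a lattice cone, and $\operatorname{conv}S$ is not closed.

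This proves Theorem 1. ∎

**Example 1.** Take $m=3$, $A=I_3$ and $n_2=0$. For $b=0$ the hull is not closed, by Case 2c. For $b=(\tfrac12,0,0)$ it is closed, by Case 1. In both instances $V=\mathbb R^3$, and none of the four conditions printed in [1] holds.

### 2. Deciding closedness

Gaussian elimination over $\mathbb Q$ takes polynomial time, and so does deciding whether a rational system of linear equations has an integer solution [8, §§3.3, 5.3]. The projection and discriminant tests below come from [1].

**Step 1: Test whether $b\in G$.** By the formula in (F3), this asks whether $\Pi Az=\Pi b$ has an integer solution. If it has none, answer *closed*. Otherwise compute $d$ and $\operatorname{rank}B$. If $\operatorname{rank}B\ge d-1$, then condition 2 or 4 holds, so answer *closed*.

**Step 2: Test whether $W$ meets $\operatorname{int}\mathbf L$.** At this point $b\in G$ and $\operatorname{rank}B\le d-2$. Compute the orthogonal projection $p$ of the last unit vector onto $W$. Since $u_m=p^\top u$ on $W$, the maximum of $u_m$ over unit vectors of $W$ is $\|p\|$. Thus $W$ meets $\operatorname{int}\mathbf L$ exactly when $\|p\|^2>\frac12$.

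- If $\|p\|^2\le\frac12$, then $\dim C\le1$ by (F1). Answer *closed*.
- If $\|p\|^2>\frac12$, then $\dim C=d$. If moreover $d\ge3$, answer *not closed*.

**Step 3: The planar case.** What remains is $\dim C=d=2$ and $B=0$. Since $G\subseteq\mathbb Q^m$, (F2) shows that $C$ is a lattice cone exactly when both of its extreme rays are rational. Choose independent columns $v,w$ of $A$ and expand
$$2(\alpha v_m+\beta w_m)^2-\|\alpha v+\beta w\|^2=c_1\alpha^2+c_2\alpha\beta+c_3\beta^2 .$$
In the rational coordinates $(\alpha,\beta)$ on $W$, this form vanishes precisely on the two lines spanned by the extreme rays.

Both lines are rational if and only if $c_2^2-4c_1c_3$ is the square of a rational number. For $c_1\ne0$ this follows from the quadratic formula, and for $c_1=0$ both statements hold. Reduce the discriminant to lowest terms, and test by binary search whether its numerator and denominator are squares. Answer *closed* if both are, and *not closed* otherwise.

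This proves Theorem 2. ∎

### 3. Intersections of pure integer sets

**Part (a).** In this proof put $\mathcal P=\bigcap_i\mathcal P_i$, which we may assume nonempty. Put $T_ix=A_ix-b_i$, $T=(T_1,\dots,T_q)$ and $K=\bigcap_i\operatorname{conv}\mathcal P_i$. Then $K\cap\mathbb Z^n=\mathcal P$. By Lemma 1,
$$H=T(\mathbb R^n)\cap\prod_i\operatorname{conv}T_i(\mathcal P_i)$$
is closed and convex, and $K=T^{-1}(H)$. In particular, the linear part of $T$ maps $\operatorname{rec}K$ onto $\operatorname{rec}H$.

The set $H$ lies in a product of Lorentz cones, so it has a linear bound as in Lemma 2. The set $T(\mathcal P)$ is closed, because its points have a common denominator. By Lemmas 1 and 2, it suffices to show that $x+r\in\operatorname{conv}\mathcal P$ for all $x\in\mathcal P$ and $r\in\operatorname{rec}K$.

Let $R$ be the smallest rational subspace containing $r$, and fix $i$. The point $x+r$ is the midpoint of $x$ and $x+2r\in\operatorname{conv}\mathcal P_i$. It is therefore a convex combination, with all weights positive, of a finite set $F_i\subseteq\mathcal P_i$ containing $x$. So $x+r$ lies in the relative interior of $\operatorname{conv}F_i$. The subspace $\operatorname{aff}F_i-x$ is rational and contains $r$, hence contains $R$.

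It follows that $x+r+e\in K$ for all sufficiently small $e\in R$. Since $r\in\operatorname{rec}K$, also $x+tr+e\in K$ for the same $e$ and all $t\ge1$. Lemma 3 with $\Gamma=\mathbb Z^n\cap R$ gives $x+r\in\operatorname{conv}\mathcal P$. The hypothesis of (a) is tested by $q$ applications of Theorem 2.

**Part (b).** Linear inequalities are constraints in $\mathbf L^1=\mathbb R_+$. So if $F\subseteq\{0,1\}^k$ is the solution set of a Subset Sum instance, then $F\times(\mathbf L^3\cap\mathbb Z^3)$ is an intersection of the required form, of polynomial size. Its hull is
$$\operatorname{conv}F\times\operatorname{conv}(\mathbf L^3\cap\mathbb Z^3).$$
By Example 1, this is closed if and only if $F=\emptyset$. Since Subset Sum is NP-complete, (b) follows. ∎
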